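\documentclass{amsart}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\magn}{\mathsf{Mag}}
\newcommand{\wg}{\mathsf{wg}}
\newcommand{\bs}{\mathbf{s}}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ex}[defn]{Example}
\newtheorem{rmk}[defn]{Remark}

\begin{document}

\title[A short proof of the continuity of weightings]{A short proof of the continuity of weighting and maximum diversity weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Magnitude and maximum diversity measure the size of a metric space, and each comes with a weighting that distributes this size over the space.
So proved that the weighting is Hausdorff continuous wherever magnitude is, and that the maximum diversity weighting satisfies a H\"older estimate with exponent $1/2$.
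This article gives a short proof of both results, using only the nearest point of a closed convex set in Hilbert space and the triangle inequality.
The proof needs no prior continuity theorem, removes a local compactness assumption, and replaces the H\"older estimate by a sharp one.
So's stability results for invariants of periodic time series follow.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Magnitude \cite{Leinster2013} and maximum diversity \cite{Meckes2013,LeinsterRoff2021} are two ways of counting the points of a metric space in which nearby points partly overlap.
For a positive definite space both are obtained by minimizing the same energy, over signed measures for the first and over nonnegative measures for the second.
The suitably normalized minimizers are the weighting and the maximum diversity weighting (m.d.\ weighting).

How do these objects respond to a small change of the space?
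Maximum diversity is Gromov--Hausdorff continuous \cite{Meckes2013}.
Magnitude is not \cite{KRY2025}, and it can even fail to be Hausdorff continuous on convex subsets of $\ell_1^3$ \cite[Theorem 5.2]{Pendyala2026}.
An approximate form of continuity for finite spaces is studied in \cite{Yoshinaga2026}.
For the minimizers, the main theorem of So \cite[Section 3]{So2025} makes three assertions about compact subsets $A,B$ of a positive definite metric space $X$.
\begin{enumerate}
\item[(a)] The weightings satisfy
\[
\|\wg(A)-\wg(B)\|\le\sqrt{\magn(A\cup B)-\magn(A)}+\sqrt{\magn(A\cup B)-\magn(B)},
\]
and the same holds for m.d.\ weighting $\wg_+$ and maximum diversity $\magn_+$.
\item[(b)] If $X$ is locally compact and $\magn$ is Hausdorff continuous at $A$, then so is $\wg$.
\item[(c)] The map $\wg_+$ is Hausdorff continuous, and
\[
\|\wg_+(A)-\wg_+(B)\|\le 4\sqrt2\,\magn_+(A\cup B)\,d_H(A,B)^{1/2}.
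\]
\end{enumerate}

Most of the work in \cite{So2025} goes into (c).
The Karush--Kuhn--Tucker theorem gives the m.d.\ version of (a) for finite sets.
A Cauchy net argument then constructs $\wg_+$ for compact sets, and a limit extends (a) to them.
Finally, the right side of (a) is bounded by a quantitative continuity theorem for $\magn_+$, extracted from two proofs in \cite{Meckes2013}.
We know of no other proof of (c).

The present article offers the following.
\begin{itemize}
\item One nearest-point lemma constructs both weightings directly on compact sets. It gives (a), and it gives (b) without local compactness.
\item Assertion (c) is proved in a few lines by bounding the inner product of $\wg_+(A)$ and $\wg_+(B)$ from below. The union $A\cup B$ plays no part, and the continuity of $\magn_+$ is a consequence. The resulting estimate,
\[
\|\wg_+(A)-\wg_+(B)\|^2\le\bigl(1-e^{-d_H(A,B)}\bigr)\bigl(\magn_+(A)+\magn_+(B)\bigr),
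\]
is stronger than (c) and can hold with equality.
\item The two stability results for periodic time series in \cite[Section 4]{So2025} are deduced, for all continuous periodic signals.
\end{itemize}

Several ingredients are known.
The Hilbert space setting is due to Meckes \cite{Meckes2015}.
For the magnitude of a finite set, our nearest point is the circumcenter in the geometric descriptions of Devriendt \cite{Devriendt2025} and Asao and Gomi \cite{AsaoGomi2025}.
The inequalities of Lemma \ref{lem:nearest} are classical for equilibrium measures \cite{Fuglede1960}; for the first, see also \cite[Proposition 3]{Bouafia2026}.
Deducing (a) from the case of nested sets is So's idea.
The closest precedent for our proof of (c) is due to Hiyoshi \cite[Theorem 3.1]{Hiyoshi2026}, who uses the multiplicative form of the triangle inequality and pairs two nonnegative weightings to bound the ratio of the magnitudes of two finite spaces by $e^{2d_{GH}}$.
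Our observation is that such a pairing, taken in the ambient space, also controls the distance between m.d.\ weightings.

Section \ref{sec:background} fixes the definitions, and Section \ref{sec:continuity} contains the whole proof of (a)--(c).
Section \ref{sec:application} states the consequences for time series, which are proved in Appendix \ref{sec:proofs}.
The notation is listed in Table \ref{tab:symbols}.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
symbol & name & reference \\ \hline\hline
$\cW_X$ & weighting space & equation \eqref{eq:inner} \\ \hline
$\magn$, $\magn_+$ & magnitude, maximum diversity & Definitions \ref{def:finite} and \ref{def:compact} \\ \hline
$\wg$, $\wg_+$ & weighting, m.d.\ weighting & Definitions \ref{def:finite} and \ref{def:compact} \\ \hline
$d_H$ & Hausdorff distance & equation \eqref{eq:dH} \\ \hline
$K$, $K_+$ & closed affine hull, closed convex hull & Section \ref{sec:continuity} \\ \hline
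\end{tabular}
\caption{Notation.}
\label{tab:symbols}
\end{table}

\section{Background on magnitude theory}
\label{sec:background}

Throughout, $(X,d)$ is a \textbf{positive definite} metric space: the matrix $(e^{-d(x,y)})_{x,y\in F}$ is positive definite for each finite $F\subset X$.
All subsets are assumed nonempty.
The formula
\begin{equation}\label{eq:inner}
\langle\delta_x,\delta_y\rangle=e^{-d(x,y)}
\end{equation}
then defines an inner product on the finitely supported signed measures on $X$.
The completion is a real Hilbert space $\cW_X$, the \textbf{weighting space} \cite{Meckes2015}.
We write $\cW_A$ for the closed span of $\{\delta_a:a\in A\}$, and we put $Zw(x)=\langle w,\delta_x\rangle$ for $w\in\cW_X$.

\subsection{Finite case}

\begin{defn}\label{def:finite}
Let $F\subset X$ be finite.
The \textbf{magnitude} $\magn(F)$ is the maximum of $w(F)^2/\|w\|^2$ over nonzero signed measures $w$ on $F$, and the \textbf{weighting} $\wg(F)$ is the maximizer of total mass $\magn(F)$.
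Allowing only nonnegative $w$ defines the \textbf{maximum diversity} $\magn_+(F)$ and the \textbf{m.d.\ weighting} $\wg_+(F)$.
\end{defn}

For magnitude this is the variational form of the usual definition; see \cite[Proposition 2.4.3]{Leinster2013} and \cite[Section 2.1]{So2025}.

\subsection{General case}

Let $\cC_X$ be the space of compact subsets of $X$ with the Hausdorff distance
\begin{equation}\label{eq:dH}
d_H(A,B)=\max\Bigl\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(b,A)\Bigr\}.
\end{equation}

\begin{defn}[\cite{Meckes2015,So2025}]\label{def:compact}
Let $A\in\cC_X$, and let $F$ run over its finite subsets, ordered by inclusion.
\begin{enumerate}
\item $\magn(A)=\sup_F\magn(F)$ and $\magn_+(A)=\sup_F\magn_+(F)$.
\item $\wg(A)$ is the element $w\in\cW_A$ with $Zw=1$ on $A$, if there is one.
\item $\wg_+(A)=\lim_F\wg_+(F)$, the limit being taken in $\cW_X$.
\end{enumerate}
\end{defn}

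There is at most one $w$ as in (2), since the difference of two lies in $\cW_A$ and is orthogonal to it.
The other questions of existence and uniqueness are settled by Lemma \ref{lem:nearest}.

\section{Continuity of weighting and m.d.\ weighting}
\label{sec:continuity}

For $A\in\cC_X$, let $K(A)$ be the closed affine hull and $K_+(A)$ the closed convex hull of $\{\delta_a:a\in A\}$ in $\cW_X$.
To treat the two cases together, let the subscript $*$ be either absent or $+$, and put $m_A=\magn_*(A)$.
Rescaling the measures in Definition \ref{def:finite} to have mass one gives
\begin{equation}\label{eq:dist}
m_A=\operatorname{dist}\bigl(0,K_*(A)\bigr)^{-2}\in[1,\infty].
\end{equation}
Maximum diversity is always finite, because $\|v\|^2\ge e^{-\operatorname{diam}A}$ on $K_+(A)$ by \eqref{eq:inner}.

When $m_A<\infty$, let $p_A$ be the unique point of least norm in the closed convex set $K_*(A)$, and put
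\[
w_A=m_A\,p_A,\qquad\text{so that}\qquad\|w_A\|^2=m_A.
\]

\begin{lem}\label{lem:nearest}
Let $A\in\cC_X$ with $m_A<\infty$.
\begin{enumerate}
\item $\langle w_A,v\rangle\ge1$ for all $v\in K_*(A)$, with equality in the affine case.
\item $\|w_A-w_B\|^2\le m_A-m_B$ for all compact $B\subset A$.
\item $w_A=\wg_*(A)=\lim_F\wg_*(F)$, where $F$ runs over the finite subsets of $A$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) On $[0,1]$, the function $t\mapsto\|p_A+t(v-p_A)\|^2$ is least at $t=0$.
Its derivative there is nonnegative, so $\langle p_A,v\rangle\ge\|p_A\|^2=1/m_A$.
In the affine case all real $t$ are allowed, and the derivative vanishes.

(2) Taking $v=p_B$ in (1) gives $\langle w_A,w_B\rangle\ge m_B$.
Hence $\|w_A-w_B\|^2\le m_A+m_B-2m_B$.

(3) For finite $F$, the measure $p_F$ is the unique maximizer of mass one in Definition \ref{def:finite}, so $w_F=\wg_*(F)$.
As $m_F$ increases to $m_A$, part (2) gives $w_F\to w_A$.
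This identifies $w_A$ in the convex case.
In the affine case $w_A\in\cW_A$, and $Zw_A=1$ on $A$ by (1).
\end{proof}

\begin{rmk}\label{rmk:finite}
If some $u\in\cW_X$ has $Zu=1$ on $A$, then $\langle u,\cdot\rangle=1$ on $K(A)$, so $0\notin K(A)$ and $\magn(A)<\infty$.
Thus $\wg(A)$ exists exactly when $\magn(A)$ is finite.
\end{rmk}

\subsection{Weighting case}

The next proposition contains (b) and both versions of (a).

\begin{prop}\label{prop:w}
If $A,B\in\cC_X$ and $m_A,m_B<\infty$, then
\[
\|\wg_*(A)-\wg_*(B)\|\le\sqrt{m_{A\cup B}-m_A}+\sqrt{m_{A\cup B}-m_B}.
\]
If $\magn$ is finite and continuous at $A$, then $\wg$ is defined near $A$ and continuous at $A$.
\end{prop}

\begin{proof}
For the inequality we may assume $m_{A\cup B}<\infty$.
Apply Lemma \ref{lem:nearest}(2) to the subsets $A$ and $B$ of $A\cup B$, and use the triangle inequality.
Next, let $B\to A$.
Then also $A\cup B\to A$, since $d_H(A,A\cup B)\le d_H(A,B)$.
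By continuity $\magn(B)$ and $\magn(A\cup B)$ tend to $\magn(A)$, so they are eventually finite and both square roots tend to zero.
\end{proof}

\subsection{M.d.\ weighting case}

In this subsection $*$ is $+$.

\begin{prop}\label{prop:md}
Let $A,B\in\cC_X$ and $r=d_H(A,B)$. Then
\begin{equation}\label{eq:sharp}
\|\wg_+(A)-\wg_+(B)\|^2\le(1-e^{-r})\bigl(\magn_+(A)+\magn_+(B)\bigr),
\end{equation}
and $\magn_+(B)\le e^{2r}\magn_+(A)$.
\end{prop}

\begin{proof}
Given $b\in B$, choose $a\in A$ with $d(a,b)\le r$.
By \eqref{eq:inner} and the triangle inequality, $\langle\delta_x,\delta_b\rangle\ge e^{-r}\langle\delta_x,\delta_a\rangle$ for every $x\in X$.
Since $w_A$ is a limit of nonnegative combinations of the $\delta_x$, Lemma \ref{lem:nearest}(1) gives
\[
\langle w_A,\delta_b\rangle\ge e^{-r}\langle w_A,\delta_a\rangle\ge e^{-r}.
\]
Hence $\langle w_A,\cdot\rangle\ge e^{-r}$ on all of $K_+(B)$.
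Evaluating at $p_B$, we get
\begin{equation}\label{eq:pairing}
\langle w_A,w_B\rangle\ge e^{-r}m_B.
\end{equation}
By symmetry also $\langle w_A,w_B\rangle\ge e^{-r}m_A$, and so
\[
\|w_A-w_B\|^2=m_A+m_B-2\langle w_A,w_B\rangle\le(1-e^{-r})(m_A+m_B).
\]
The last assertion follows from \eqref{eq:pairing} and the Cauchy--Schwarz inequality $\langle w_A,w_B\rangle\le\sqrt{m_Am_B}$.
\end{proof}

\begin{cor}\label{cor:md}
With the same notation,
\begin{align}
\|\wg_+(A)-\wg_+(B)\|&\le\sqrt{2\,\magn_+(A\cup B)\,r},\label{eq:union}\\
\|\wg_+(A)-\wg_+(B)\|&\le\sqrt{(1+e^{2r})\,\magn_+(A)\,r}.\label{eq:local}
\end{align}
In particular, $\wg_+$ and $\magn_+=\|\wg_+\|^2$ are continuous on $\cC_X$, as is $A\mapsto\langle\wg_+(A),u\rangle$ for each $u\in\cW_X$.
\end{cor}

\begin{proof}
In \eqref{eq:sharp} use $1-e^{-r}\le r$, together with $m_A,m_B\le m_{A\cup B}$ for the first bound and $m_B\le e^{2r}m_A$ for the second.
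\end{proof}

The right side of \eqref{eq:union} is smaller than that of (c) by the factor $4\sqrt{\magn_+(A\cup B)}\ge4$.
This completes the proof of (a)--(c).

\begin{ex}[Equality in \eqref{eq:sharp}]
Let $S$ be any compact positive definite metric space and let $r>0$.
Give $X=S\times\{0,r\}$ the metric $d(x,y)+|t-t'|$.
This space is positive definite, because Kronecker products and principal submatrices of positive definite matrices are positive definite.
The sets $A=S\times\{0\}$ and $B=S\times\{r\}$ are at Hausdorff distance $r$, and their m.d.\ weightings are the two copies of $\wg_+(S)$.
By \eqref{eq:inner} these have inner product $e^{-r}\magn_+(S)$.
Both sides of \eqref{eq:sharp} therefore equal $2(1-e^{-r})\magn_+(S)$.
\end{ex}

\section{Invariants of periodic time series}
\label{sec:application}

We recall the construction of \cite[Section 4.1]{So2025}.
Fix a continuous $T$-periodic function $\bs:\bR\to\bR$, a lag $\tau>0$ and a dimension $n$.
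The \textbf{time-delay embedding} $E(\bs)\subset\bR^n$ is the image of the closed curve
\[
\gamma(t)=\bigl(\bs(t),\,\bs(t+\tau),\,\dots,\,\bs(t+(n-1)\tau)\bigr).
\]

\begin{defn}
A \textbf{sample} of frequency $f$ and error bound $\eta$ is a sequence $\hat\bs=(s_1,\dots,s_L)$ with $|s_k-\bs(t_0+k/f)|\le\eta$ for some $t_0$ and all $k$.
We require that $q=f\tau$ be an integer and that $N=L-(n-1)q\ge fT$.
The embedding of the sample is
\[
E(\hat\bs)=\{(s_k,\,s_{k+q},\,\dots,\,s_{k+(n-1)q}):1\le k\le N\}.
\]
\end{defn}

As in \cite{So2025}, two facts about Euclidean space connect this setting with Section \ref{sec:continuity}.
The space $\bR^n$ is positive definite \cite[Theorem 2.5.3]{Leinster2013}, and $Z$ maps $\cW_{\bR^n}$ onto the Sobolev space $H^{(n+1)/2}(\bR^n)$ \cite[Corollary 5.2]{Meckes2015}.

Let $D$ be the closed $1$-neighborhood of $E(\bs)$, and let $\varphi:\bR^n\to\bR$ be smooth.
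After multiplication by a smooth compactly supported cutoff, $\varphi$ lies in the Sobolev space.
We can therefore fix $u\in\cW_{\bR^n}$ with $Zu=\varphi$ on $D$.
Then
\begin{equation}\label{eq:integral}
\int\varphi\,dw=\langle w,u\rangle
\end{equation}
for finitely supported $w$ on $D$, and this formula is the unique continuous extension of the integral to $\cW_D$.
The case $\varphi=1$ and Remark \ref{rmk:finite} show that $E(\bs)$ has finite magnitude.

Let $\omega(h)=\sup_{|t-t'|\le h}|\bs(t)-\bs(t')|$, and put
\[
\rho=\sqrt n\,\bigl(\eta+\omega(1/(2f))\bigr).
\]
Since $\bs$ is uniformly continuous, $\rho\to0$ as $f\to\infty$ and $\eta\to0$.

\begin{prop}[Stability of the weighting integral]\label{prop:stab-w}
For samples with $\eta=0$,
\[
\int\varphi\,d\wg(E(\hat\bs))\longrightarrow\int\varphi\,d\wg(E(\bs))\qquad(f\to\infty),
\]
uniformly in $t_0$ and $L$.
\end{prop}

\begin{prop}[Stability of the m.d.\ weighting integral]\label{prop:stab-md}
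For every sample with $\rho\le1$,
\[
\left|\int\varphi\,d\wg_+(E(\hat\bs))-\int\varphi\,d\wg_+(E(\bs))\right|\le3\,\|u\|\sqrt{\magn_+(E(\bs))\,\rho}.
\]
Thus the integrals converge as $f\to\infty$ and $\eta\to0$.
If $\bs$ is differentiable, the error is $O\bigl((\eta+\|\bs'\|_{\sup}f^{-1})^{1/2}\bigr)$.
\end{prop}

\section{Conclusion}
\label{sec:conclusion}

The weighting and the m.d.\ weighting are rescaled nearest points of an affine hull and of a convex hull.
This description gives their existence and compares them along inclusions.
For the m.d.\ weighting, nonnegativity also carries the bound $Z\wg_+(A)\ge1$ from $A$ to points within distance $r$, at the cost of a factor $e^{-r}$.
Expanding a square then yields the sharp estimate \eqref{eq:sharp}.

\appendix

\section{Proof of the stability propositions}
\label{sec:proofs}

Put $A=E(\bs)$ and $B=E(\hat\bs)$.
The $k$th point of $B$ is within $\sqrt n\,\eta$ of $\gamma(t_0+k/f)$.
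The closed intervals of radius $1/(2f)$ about the times $t_0+k/f$, $1\le k\le N$, cover an interval of length $N/f\ge T$.
By periodicity, each point of $A$ is then within $\sqrt n\,\omega(1/(2f))$ of one of the points $\gamma(t_0+k/f)$.
Hence
\begin{equation}\label{eq:rho}
d_H(A,B)\le\rho.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:stab-w}]
Here $B\subset A$, so by \eqref{eq:integral} and Lemma \ref{lem:nearest}(2) the two integrals differ by at most $\|u\|\sqrt{\magn(A)-\magn(B)}$.
Given $c<\magn(A)$, use \eqref{eq:dist} to choose a finite affine combination $v=\sum_i\lambda_i\delta_{a_i}$ with $a_i\in A$ and $\|v\|^{-2}>c$.
By \eqref{eq:rho} there are $b_i\in B$ with $d(a_i,b_i)\le\rho$.
Then $v'=\sum_i\lambda_i\delta_{b_i}$ lies in $K(B)$, and
\[
\|v-v'\|\le\sum_i|\lambda_i|\sqrt{2-2e^{-d(a_i,b_i)}}\le\sqrt{2\rho}\,\sum_i|\lambda_i|.
\]
Thus $\magn(B)\ge\|v'\|^{-2}>c$ once $\rho$ is below a threshold depending only on $v$ and $c$.
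So $\magn(B)\to\magn(A)$, uniformly in $t_0$ and $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab-md}]
Since $\rho\le1$, we have $B\subset D$.
By \eqref{eq:integral}, \eqref{eq:local} and \eqref{eq:rho}, the two integrals differ by at most $\|u\|\sqrt{(1+e^2)\,\magn_+(A)\,\rho}$, and $1+e^2<9$.
For differentiable $\bs$, the mean value theorem gives $\omega(1/(2f))\le\|\bs'\|_{\sup}/(2f)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AsaoGomi2025}
Y.~Asao and K.~Gomi.
Geometric interpretation of magnitude.
arXiv:2510.26118, 2025.

\bibitem{Bouafia2026}
P.~Bouafia.
Magnitude and diversity of trees.
arXiv:2605.03681, 2026.

\bibitem{Devriendt2025}
K.~Devriendt.
The geometry of magnitude for finite metric spaces.
arXiv:2510.14684, 2025.

\bibitem{Fuglede1960}
B.~Fuglede.
On the theory of potentials in locally compact spaces.
\emph{Acta Math.}, 103:139--215, 1960.

\bibitem{Hiyoshi2026}
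Y.~Hiyoshi.
Continuity of the magnitude for finite metric spaces with nonnegative weightings.
arXiv:2608.30365, 2026.

\bibitem{KRY2025}
H.~Katsumasa, E.~Roff, and M.~Yoshinaga.
Is magnitude `generically continuous' for finite metric spaces?
arXiv:2501.08745, 2025.

\bibitem{Leinster2013}
T.~Leinster.
The magnitude of metric spaces.
\emph{Doc. Math.}, 18:857--905, 2013.

\bibitem{LeinsterRoff2021}
T.~Leinster and E.~Roff.
The maximum entropy of a metric space.
\emph{Q. J. Math.}, 72(4):1271--1309, 2021.

\bibitem{Meckes2013}
M.~W. Meckes.
Positive definite metric spaces.
\emph{Positivity}, 17(3):733--757, 2013.

\bibitem{Meckes2015}
M.~W. Meckes.
Magnitude, diversity, capacities, and dimensions of metric spaces.
\emph{Potential Anal.}, 42(2):549--572, 2015.

\bibitem{Pendyala2026}
V.~S. Pendyala.
Thirteen results in magnitude theory.
arXiv:2610.13958, 2026.

\bibitem{So2025}
B.~So.
Maximum diversity and weighting for invariants of periodic time series.
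arXiv:2509.11146, 2025.

\bibitem{Yoshinaga2026}
M.~Yoshinaga.
Approximate Gromov--Hausdorff continuity of magnitude and weighting.
arXiv:2608.30837, 2026.

\end{thebibliography}

\end{document}
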